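\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Cold}{C_{\mathrm{old}}}
\newcommand{\Cnew}{C_{\mathrm{new}}}
\newcommand{\CG}{C_{\mathrm{G}}}
\newcommand{\Vmin}{|V|_{\min}}
\newcommand{\E}{\mathbb{E}}

\title{An Elementary Proof of Single-Outlier Robustness for\\
Bayesian Changepoint Detection with $\beta$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knoblauch, Jewson and Damoulas showed that Bayesian On-line Changepoint
Detection with $\beta$-divergences can be tuned so that no single observation
turns the odds in favor of a changepoint. We give a short proof of their
theorem from the Cauchy--Schwarz, AM--GM and Bernoulli inequalities. It needs
neither Stirling's formula nor differentiation, and one estimate serves for all
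dimensions. The resulting set of admissible hyperparameters contains the
original one. We also determine exactly when a condition on the degrees of
freedom, which the original proof assumes, can be dropped.
\end{abstract}

\section{Introduction}

Bayesian On-line Changepoint Detection (BOCPD) segments a data stream by
maintaining a posterior over the time since the last changepoint (CP)
\cite{AM,FL}. Under the usual likelihood update, one outlier can overwhelm all
evidence for the current segment. \citet{KJD} address this by updating with the
$\beta$-divergence. Their main result \cite[Theorem 1]{KJD} concerns Bayesian
Linear Regression (BLR). It gives an explicit set of hyperparameters for which
the odds of continuing the segment are at least one, whatever is observed next.

The substance of that result is a bound on $\int f^{1+\beta}$ for a Student's
$t$ density $f$, uniform in the degrees of freedom. The original proof
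evaluates this integral, simplifies it by monotonicity of a Gamma ratio, and
applies two-sided Stirling bounds. It then differentiates in the degrees of
freedom and states the sign of the derivative without proof. That sign is
unfavorable in dimension one, which needs its own argument. We replace these
steps by noting that $\int f^{1+\beta}\le(\max f)^\beta$ and that $\max f$ is a
telescoping product. Our contributions are:
\begin{itemize}
\item[(1)] \textbf{A simpler proof:} Cauchy--Schwarz and AM--GM bound
$(\max f)^2$ by an expression whose monotonicity is evident, in every dimension.
\item[(2)] \textbf{No loss in the constants:} The hyperparameter set obtained
this way contains the set of \cite{KJD}. The variance determinant it requires
is smaller by a factor exponential in the dimension.
\item[(3)] \textbf{Degrees of freedom:} In dimension $p$, the lower bound on
the degrees of freedom used in \cite{KJD} can be dropped if and only if
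$\beta(p-2)\le2$. This is not needed for (1) or (2).
\end{itemize}
Section \ref{sec:main} fixes the setting, reviews earlier work and states the
theorem. Section \ref{sec:dof} treats the degrees of freedom, and Section
\ref{sec:results} compares the constants numerically. Appendix \ref{app:one}
contains the whole proof of the main theorem.

\section{Run-length Inference with $\beta$-Divergences}\label{sec:main}

Fix a time $t$, a BLR model and a run-length $r_t=r$. At the next step, a CP
occurs ($r_{t+1}=0$) with prior probability $h\in(0,1)$, written
$H(r_{t+1},r_t)$ in \cite{KJD}. Otherwise $r_{t+1}=r+1$. The next observation
$y\in\mathbb{R}^p$ is scored by the prior predictive $g$ in the first case and
by the posterior predictive $f$ in the second.

\subsection{Scores and predictives}

For $\beta>0$ (called $\beta_{\mathrm{rlm}}$ in \cite{KJD}), General Bayesian
Inference \cite{BHW} with the $\beta$-divergence \cite{BHHJ} replaces $f(y)$ by
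$\exp\{\frac1\beta f(y)^\beta-\frac1{1+\beta}\int f^{1+\beta}\}$, and likewise
for $g$. The odds $O(y)$ of continuation against a CP therefore satisfy
\begin{equation}\label{eq:odds}
\log O(y)=\log\frac{1-h}{h}+\frac{f(y)^\beta-g(y)^\beta}{\beta}
+\frac{\int g^{1+\beta}-\int f^{1+\beta}}{1+\beta}.
\end{equation}
In BLR, both the prior and the variational posterior are Normal-Inverse-Gamma.
With parameters $(a,b,\mu,\Sigma)$ and regressor matrix $X$, the predictive is
the Student's $t$ density with $\nu=2a$ degrees of freedom and scale matrix
$V=\frac ba(I+X\Sigma X^T)$:
\begin{equation}\label{eq:t}
f(z)=M\Bigl(1+\tfrac1\nu(z-X\mu)^TV^{-1}(z-X\mu)\Bigr)^{-(\nu+p)/2}.
\end{equation}
Its maximum is the normalizing constant
\begin{equation}\label{eq:M}
M=\frac{R(\nu)}{(\pi\nu)^{p/2}|V|^{1/2}},\qquad\text{where}\quad
R(\nu)=\frac{\Gamma((\nu+p)/2)}{\Gamma(\nu/2)}.
\end{equation}
As in the proof in \cite{KJD}, $p$ is the dimension of the predictive and the
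``variance determinant'' is $|V|$. The density $g$ has the same form with the
prior parameters $(a_0,b_0,\mu_0,\Sigma_0)$. We write
\begin{equation}\label{eq:prior}
M_0=\max g=\frac{R(2a_0)}{(2\pi b_0)^{p/2}\,|I+X\Sigma_0X^T|^{1/2}},
\qquad
\rho_0=\frac{R(2a_0)}{R\bigl(2a_0+\beta(2a_0+p)\bigr)}.
\end{equation}

\subsection{Earlier guarantees and tools}

\citet{FR} show that bounded losses protect penalized-cost CP detection against
a single outlier, and the theorem of \cite{KJD} is a Bayesian counterpart. We
know of no simpler proof of it than the original. Two later results are
related. \citet{ABK} bound the influence function of a different generalized
parameter posterior. \citet[Proposition 3.2]{CSD} bound differences of
$\beta$-scores, but take a bound on the densities as a hypothesis.

Our tools are classical. The inequality
$\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ is a case of Wendel's \cite{W}, and
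\cite{KJD} already uses a weaker form of it for $p=1$. Telescoping it is a
known device; see for instance \citet[Lemma 12]{VW} for the chi distribution.
\citet{LN} determine the exact monotonicity of $M$ in $\nu$ using the digamma
function and cases on the dimension, which we do not need. We treat the terms
$f(y)^\beta$, $g(y)^\beta$ and $\int g^{1+\beta}$ in Eq.~\eqref{eq:odds} just as
\cite{KJD} does. What we add is that a crude telescoped bound handles the
remaining term and already beats the constant obtained there from Stirling's
formula.

\subsection{Bounding the odds}

Given $\Vmin>0$ and $C>0$, let $S(C)$ be the set of
$(\beta,h)\in(0,\infty)\times(0,1)$ such that
\begin{equation}\label{eq:S}
\log\frac{1-h}{h}\;\ge\;
M_0^\beta\Bigl(\frac1\beta-\frac{\rho_0}{1+\beta}\Bigr)
+\frac1{1+\beta}\Bigl(\frac{C}{\Vmin}\Bigr)^{\beta/2}.
\end{equation}
This set grows as $C$ decreases. For each $\beta$, it contains $(\beta,h)$ for
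all sufficiently small $h$. Solving the defining inequality in the Appendix of
\cite{KJD} for $\log\frac{1-h}{h}$ shows that the set $S$ of that paper is
$S(\Cold)$ with $\nu_*=2a_0$, where\footnote{One exponent in that inequality is
printed with $\alpha$ in place of $\beta$. For $p=1$, the set is specified
through the univariate case of the lower bound that precedes it.}
\begin{equation}\label{eq:Cold}
\Cold=\begin{cases}
1/\pi, & p=1,\\[2pt]
(\pi e)^{-p}\,\bigl(1+p/\nu_*\bigr)^{\nu_*+p-1}\,e^{1/(3(\nu_*+p))}, & p\ge2.
\end{cases}
\end{equation}
Here $\nu_*$ is a lower bound on $\nu$. The proof in \cite{KJD} assumes such a
bound when $p\ge2$ (its Case 1), taking $\nu_*=1$ in its bound on the odds and
$\nu_*=2a_0$ in its definition of $S$. We allow any $\nu_*>0$ and so cover both.

\begin{theorem}\label{thm:main}
Consider the BLR model with arbitrary priors $a_0,b_0,\mu_0,\Sigma_0$. Let
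$\nu_*>0$. Suppose that $|V|\ge\Vmin>0$ and, if $p\ge2$, that $\nu\ge\nu_*$. Set
\[
\Cnew=(2\pi)^{-p}\Bigl(1+\frac{p}{2\nu_*}\Bigr)^{p-1}.
\]
Then every $(\beta,h)\in S(\Cnew)$ gives
\[
O(y)\ge1\qquad\text{for all }y\in\mathbb{R}^p.
\]
Moreover, $S(\Cold)\subseteq S(\Cnew)$, so the same holds on the set $S$ of
\cite{KJD}.
\end{theorem}

Eq.~\eqref{eq:S} involves $C$ and $\Vmin$ only through their ratio. For given
$(\beta,h)$, Theorem \ref{thm:main} thus lowers the required $\Vmin$ by the
factor $\Cold/\Cnew$. The proof shows that this factor is $2$ for $p=1$ and at
least $\frac12(4/e)^p$ for $p\ge2$.

\section{Choice of $\nu_*$}\label{sec:dof}

Conjugate updating only increases the shape parameter, so $\nu\ge2a_0$ is
automatic there. For the variational posterior, \cite{KJD} expects the same
behavior but does not prove it. One can enforce a lower bound by constraining
the optimizer: the experiments in \cite{KJD} require the shape parameter to
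exceed one, which gives $\nu_*=2$. The next result says when no bound is needed.

\begin{theorem}\label{thm:dof}
Consider the BLR model with $|V|\ge\Vmin>0$.
\begin{itemize}
\item[(i)] If $\beta(p-2)\le2$ and Eq.~\eqref{eq:S} holds with
$C=\CG:=(2\pi)^{-p}(1+\beta)^{-p/\beta}$, then $O(y)\ge1$ for all $y$ and all
$\nu>0$.
\item[(ii)] If $\beta(p-2)>2$, then for any fixed $h$, $g$ and $V$, and all
sufficiently small $\nu>0$, there is a $y$ with $O(y)<1$.
\end{itemize}
\end{theorem}

Since $\CG\le\Cnew$, part (i) removes the condition on $\nu$ from Theorem
\ref{thm:main} whenever $\beta(p-2)\le2$. Part (ii) shows that otherwise no
guarantee over all Normal-Inverse-Gamma posteriors can rest on $\Vmin$ alone.
It does not claim that a particular optimizer reaches such small values of $\nu$.

\section{Results}\label{sec:results}

We revisit the example of \cite{KJD}, in which $p=5$, $a_0=3$, $b_0=5$,
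$\beta=0.15$ and $h=1/100$. The least favorable regressors have
$|I+X\Sigma_0X^T|=1$. Then $M_0^\beta\approx0.448$ and $\rho_0\approx0.600$, and
Eq.~\eqref{eq:S} becomes approximately $\Vmin\ge4.49\times10^{-5}\,C$. Table
\ref{tab:one} lists the resulting thresholds. Its first entry reproduces the
value reported in \cite{KJD}.

\begin{table}[h]
\centering
\caption{Approximate smallest admissible $\Vmin$ in the example.}\label{tab:one}
\smallskip
\begin{tabular}{lccc}
\toprule
 & $\nu\ge1$ & $\nu\ge2a_0$ & any $\nu>0$\\
\midrule
Original bound \cite{KJD} & $8.12\times10^{-6}$ & $4.4\times10^{-7}$ & --\\
Theorem \ref{thm:main} & $6.9\times10^{-7}$ & $1.8\times10^{-8}$ & --\\
Theorem \ref{thm:dof} & $4.3\times10^{-11}$ & $4.3\times10^{-11}$
 & $4.3\times10^{-11}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The single-outlier guarantee for BOCPD with $\beta$-divergences follows from a
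bound on the height of the posterior predictive. For BLR, Cauchy--Schwarz and
AM--GM supply that bound in all dimensions at once, with a better constant than
the original one.

\appendix
\part*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:one}

\begin{proof}
\textbf{The height of $f$.}
Cauchy--Schwarz applied to Euler's integral gives, for $x>0$,
\[
\Gamma(x+\tfrac12)^2\le\Gamma(x)\,\Gamma(x+1)=x\,\Gamma(x)^2.
\]
Multiply these inequalities over $x=(\nu+j)/2$ for $j=0,\dots,p-1$. The Gamma
ratios telescope to give $R(\nu)^2\le\prod_{j=0}^{p-1}\frac{\nu+j}{2}$. By
Eq.~\eqref{eq:M} and AM--GM,
\[
(2\pi)^p\,|V|\,M^2\;\le\;\prod_{j=1}^{p-1}\Bigl(1+\frac j\nu\Bigr)
\;\le\;\Bigl(1+\frac{p}{2\nu}\Bigr)^{p-1}\;\le\;(2\pi)^p\,\Cnew.
\]
(For $p=1$, the last three expressions equal $1$ for every $\nu$.) Since $f$ is
a density bounded by $M$,
\begin{equation}\label{eq:key}
\int f^{1+\beta}\;\le\;M^\beta\;\le\;\bigl(\Cnew/\Vmin\bigr)^{\beta/2}.
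\end{equation}

\textbf{The odds.}
Raising Eq.~\eqref{eq:t} to the power $1+\beta$ gives $M^{1+\beta}$ times the
Student's $t$ kernel with $\eta=\nu+\beta(\nu+p)$ degrees of freedom and scale
$\nu V/\eta$. By Eq.~\eqref{eq:M}, that kernel has integral
$(\pi\nu)^{p/2}|V|^{1/2}/R(\eta)$, so the power integrates to
\begin{equation}\label{eq:int}
M^\beta R(\nu)/R(\eta).
\end{equation}
With the prior parameters, this says that $\int g^{1+\beta}=M_0^\beta\rho_0$.
Insert this, Eq.~\eqref{eq:key}, $f(y)\ge0$ and $g(y)\le M_0$ into
Eq.~\eqref{eq:odds}:
\begin{equation}\label{eq:lower}
\log O(y)\;\ge\;\log\frac{1-h}{h}
-M_0^\beta\Bigl(\frac1\beta-\frac{\rho_0}{1+\beta}\Bigr)
-\frac1{1+\beta}\Bigl(\frac{\Cnew}{\Vmin}\Bigr)^{\beta/2}.
\end{equation}
By Eq.~\eqref{eq:S}, the right-hand side is nonnegative on $S(\Cnew)$.

\textbf{The inclusion.}
It suffices to show that $\Cold\ge\Cnew$. For $p=1$, we have $\Cold=2\Cnew$. For
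$p\ge2$, put $u=p/\nu_*$. Bernoulli's inequality gives $(1+u)^{1+1/u}\ge2+u$,
and $\nu_*+p=p(1+1/u)$. Hence
\[
(\pi e)^p\,\Cold\;\ge\;(1+u)^{\nu_*+p-1}\;\ge\;\frac{(2+u)^p}{1+u}
\;\ge\;(2+u)^{p-1}\;=\;\tfrac12(4\pi)^p\,\Cnew.
\]
Thus $\Cold/\Cnew\ge\frac12(4/e)^p\ge8/e^2>1$.
\end{proof}

\section{Proof of Theorem \ref{thm:dof}}\label{app:two}

Part (i) uses the usual representation of Student's $t$ as a Gaussian scale
mixture. Bounding the power integral of a mixture by convexity is also standard;
see for instance \cite[Lemma 7]{BL}.

\begin{proof}
(i) Let $\phi_w$ be the density of $\mathcal N(X\mu,V/w)$. Then $f=\E\,\phi_W$,
where $W$ is Gamma distributed with shape and rate $\nu/2$, so that $\E W=1$. A
Gaussian integral gives
\[
\int\phi_w^{1+\beta}=w^{\beta p/2}\,(\CG/|V|)^{\beta/2}.
\]
Put $s=\beta p/(2+2\beta)$. The condition $\beta(p-2)\le2$ says that $s\le1$.
Minkowski's integral inequality and then Jensen's inequality yield
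\[
\|f\|_{1+\beta}\;\le\;\E\|\phi_W\|_{1+\beta}
\;=\;\|\phi_1\|_{1+\beta}\,\E W^s\;\le\;\|\phi_1\|_{1+\beta}.
\]
So $\int f^{1+\beta}\le(\CG/\Vmin)^{\beta/2}$ for all $\nu>0$. Using this in
place of Eq.~\eqref{eq:key} gives Eq.~\eqref{eq:lower} with $\CG$ in place of
$\Cnew$, which proves (i).

(ii) Let $\nu\to0$ with $V$ fixed. Then $R(\nu)\sim\frac\nu2\Gamma(p/2)$ and
$R(\eta)\to R(\beta p)\in(0,\infty)$. By Eqs.~\eqref{eq:M} and \eqref{eq:int},
\[
\int f^{1+\beta}\sim c\,\nu^{1+\beta-\beta p/2}
\]
for some $c>0$. The exponent is negative when $\beta(p-2)>2$, so the integral
tends to infinity. For each fixed $\nu$, both $f(y)$ and $g(y)$ vanish as
$\|y\|\to\infty$, and Eq.~\eqref{eq:odds} gives
\[
\lim_{\|y\|\to\infty}\log O(y)=\log\frac{1-h}{h}
+\frac{\int g^{1+\beta}-\int f^{1+\beta}}{1+\beta}.
\]
This limit is negative once $\nu$ is small enough.
\end{proof}

\end{document}
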